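# Simplicity, Truth, and the Multiplication of Hidden Entities

Claude

*Autonomous unpublished manuscript*

### Abstract

K. Kelly (2005) showed that the methods which find the truth with no needless reversals of opinion are those that favor answers simplest in a topological sense. This paper asks whether that vindicates Ockham's own maxim, to posit as few entities as the evidence allows, when the entities are hidden and only the sum of their effects is measured. It does if their strengths are bounded below, their kinds form a compact set, and some measurement responds positively to every kind. Without the bound, the connection can fail completely. For every analytic type of entity satisfying a linear independence condition, almost every sufficiently large finite experiment obliges efficient methods, in some worlds, to posit many entities where two fit the data. Moreover, every semialgebraic problem, with its answers numbered in any order, is isomorphic to a problem of counting entities of that type, up to an additive constant and given suitable nuisance terms and background knowledge. Convergence is restored by limiting fine-tuning. Parsimony under a cap on parameter size converges in all semialgebraic hierarchies of theories exactly when the cap grows without bound, but more slowly than every power of the precision of the data.

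## 0.1 Introduction

Ockham's razor is supposed to tell you what to believe about things you cannot see. Nobody needs a maxim to count the chairs in a room. The maxim earns its keep when several unseen causes might be contributing to one visible effect.

Kelly (2005) offers a justification of the razor that does not presuppose a simple world. Nature can drive any method that converges to the truth through certain sequences of answers. An *efficient* method goes through no others, and the efficient methods turn out to be those that choose the simplest answer, where simplicity is defined from the sequences nature can force. Why call that simplicity? The leading reason is an example. If you are counting the particles that emerge from a box, the efficient policy is to posit no more than you have seen. Kelly proposes that typical model selection problems have the same structure.

But those particles all come out of the box. This paper concerns the ones that stay inside, so that you learn only their combined effect on your instruments. There are four findings.

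1. If the entities are like masses, which cannot cancel one another without limit, then efficiency implies parsimony (proposition 2).

2. If they are like charges, which can, then in almost every sufficiently large finite experiment no parsimonious method even converges to the truth. Nature can force a number of swings between "few" and "many" proportional to the number of measurements (proposition 3). This holds for each analytic type of entity that meets an independence condition, including decaying exponentials, Gaussian peaks and point charges.

3. For each such type, the efficient order of the counts can be anything at all. Up to an additive constant, and given suitable nuisance terms and background knowledge, every semialgebraic problem with arbitrarily numbered answers is a counting problem (propositions 4 and 5). For the hidden factors of a three-way table, no nuisance terms are needed (proposition 6).

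4. In semialgebraic hierarchies of theories, parsimony can be repaired by a cap on fine-tuning, and the caps that always work can be characterized exactly (proposition 7).

The third finding is the main one. It leaves Kelly's theorem intact, and indeed relies on it. It shows that the theorem, taken alone, implies nothing about whether fewer entities or more should come first.

## 0.2 Some Earlier Accounts

Philosophers call a preference for fewer individuals *quantitative parsimony* (Nolan 1997). A. Baker (2003) defends it on explanatory grounds in cases where the effects of the individuals add. Those are the cases studied here.

The efficiency argument has been extended in several directions (Luo and Schulte 2006, Kelly 2007, Kelly and Mayo-Wilson 2010, Genin and Kelly 2019). These results take the simplicity order from the structure of the problem, and leave it to the application whether that order counts anything. The closest precedent for the present paper is due to O. Schulte (2000), who found that efficient inference of conservation laws sometimes calls for positing hidden particles. There, extra particles let a theory forbid more reactions. Here the mechanism is cancellation, and the number of entities is itself the question.

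The underlying geometry is classical. A limit of sums of $k$ terms may need more than $k$ terms, which is the difference between rank and border rank (de Silva and Lim 2008). Nonnegativity prevents that (Lim and Comon 2009). For complex binary forms the phenomenon is described exactly by Sylvester's theorem (Comas and Seiguer 2011, Buczyński et al. 2018), which suggested the pattern in proposition 3. Universality theorems in the manner of N. Mnëv (1988) are known for the set of decompositions of a single tensor (Shitov 2016, Schaefer and Štefankovič 2018). What is needed here is control of the exact count over a whole space of worlds, and proposition 4 obtains it for a type of entity fixed in advance.

## 0.3 Three Charges on a Wire

Some point charges sit on a wire running from $-1$ to $1$. A charge of strength $a$ at position $t$ contributes $a(1,t,t^2,t^3)$ to four dials, which you can read with ever greater precision. How many charges does it take to account for the exact readings?

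Suppose there are charges $-5$, $32$ and $-27$ at positions $1$, $1/2$ and $-1/3$. The dials then stand at
$$(0,20,0,0).$$
No two charges produce these values. The first dial would make them equal and opposite, the second would put them at different places, and then the fourth could not be zero. But charges $\pm 10/h$ at positions $\pm h$ produce
$$(0,20,0,20h^2),$$
and $h$ can be as small as you like. So two charges fit every finite-precision reading you will ever make.

A scientist who refuses to multiply entities beyond necessity therefore never says "three". Each time the instruments improve, she moves her two charges closer together and makes them stronger. To converge to the truth she must eventually say "three" while "two" is still unrefuted. At that point nature is free to reveal a tiny reading on the fourth dial and send her back to "two". So nature can force the descent from three to two.

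One might hope that this is a quirk of the example. To see how far it reaches, some definitions are needed.

## 0.4 The Game

A *problem* is a set $\Omega\subseteq\mathbb R^N$ of worlds, partitioned into *answers*. An *information state* is a nonempty, relatively open subset of $\Omega$. An *information stream* for $w$ is a decreasing sequence of information states that contain $w$ and eventually lie inside each neighborhood of $w$. A *method* responds to each finite initial segment of a stream with an answer or with "?". It is a *solution* if it stabilizes to the true answer on every stream.

A finite sequence $\sigma$ of answers is *demonic* in information state $E$ if every solution to the problem restricted to $E$ produces the terms of $\sigma$, in order, on some stream. Immediate repetitions in $\sigma$ are ignored. When $E$ is not mentioned, it is $\Omega$. Answer $A$ is *Ockham* in $E$ if $A*\sigma$ is demonic in $E$ whenever $\sigma$ is, where $*$ is concatenation and $\sigma$ may be empty. A solution is *efficient* if, at each stage, all the finite sequences of answers it can produce from that stage on are demonic in the current information state.

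These definitions are the characterizations in Kelly's (2005) propositions 1 and 4. His proposition 5 says that *a solution is efficient if and only if every answer it gives is Ockham when given*. The short argument is recalled in the Appendix, which contains all the proofs.

Call a set or function *tame* if it is first-order definable from the real ordered field, with real constants and with analytic functions restricted to compact boxes. Semialgebraic sets, those defined by polynomial equations and inequalities, are tame. A problem is tame if it has finitely many answers and each is tame.

**Proposition 1 (Ockham answers in tame problems)** *In a tame problem in $\mathbb R^N$, a demonic sequence contains at most $N$ mind-changes. Each world $w$ has a neighborhood within which the true answer is the only Ockham answer in every information state containing $w$. Efficient solutions exist.*

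## 0.5 A General Conception of Hidden Entities

An entity has a *kind* $t$, drawn from a compact box $T\subseteq\mathbb R^p$ with nonempty interior, where $p\ge1$. It also has a real *strength* $a$. It contributes $a\,x(t)$ to $N$ measured quantities, where the *signature* $x:T\to\mathbb R^N$ is continuous. An *explanation* of $w\in\mathbb R^N$ with $k$ entities is an equation
$$w=a_1x(t_1)+\dots+a_kx(t_k).$$
The *count* of $w$ is the least such $k$. In the *counting problem*, the worlds are the vectors that have explanations and the answers are their counts. Strengths are unrestricted unless the contrary is stated.

A method is *parsimonious* if it never gives an answer other than the least count compatible with its information. It may suspend judgment. The word "Ockham" is reserved for Kelly's concept, so the question is whether Ockham answers are parsimonious.

In practice, signatures come from a law. Let $g(t,u)$ be the effect of a unit entity of kind $t$ at measuring site $u$. Assume that $g$ is real analytic on $O\times U$, where $O$ is an open set containing $T$ and $U$ is a nonempty, connected, open set of sites in some Euclidean space. A *design* is a list of sites $u_1,\dots,u_N$, and it yields the signature
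$$x(t)=(g(t,u_1),\dots,g(t,u_N)).$$
The resulting counting problem is tame, since its worlds form a linear subspace and no count exceeds $N$.

Let a prime denote differentiation in the first coordinate of $t$. Say that $g$ is a *distinguishable type* if, for any distinct $t_1,\dots,t_m\in O$, the $2m$ functions $g(t_j,\cdot)$ and $g'(t_j,\cdot)$ are linearly independent. This is a first-order version of the strong identifiability assumed in the theory of mixtures (Chen 1995). Decays $e^{-tu}$, oscillations $\cos(tu)$ with $t>0$, and peaks $e^{-(u-t)^2}$ are distinguishable, because the functions $e^{\lambda u}$ and $ue^{\lambda u}$ are independent for distinct complex $\lambda$. So is the potential $1/|u-t|$ of a point charge in space, measured away from the charges, as one sees by continuing it analytically toward its singularities.

## 0.6 Masses

The good news comes first.

**Proposition 2 (Parsimony for masses)** *Suppose that strengths are confined to $[-b,\infty)$ for some $b\geq 0$, and that some linear combination of the measurements is positive on every signature $x(t)$. Then always answering with the least compatible count is a solution, demonic sequences never descend, and every efficient solution is parsimonious.*

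*If, in addition, the count is known to be at most $k$ and the signatures of any $2k-1$ distinct kinds are linearly independent, then the efficient solutions are exactly the parsimonious solutions.*

So being hidden is not what causes trouble. Under these assumptions the hypothesis "at most $j$ entities" is refutable, and nature can make you change your mind about it at most once.

## 0.7 Charges

Now remove the floor on strengths. For a positive law such as $e^{-tu}$, that is the only assumption in the first part of proposition 2 that is lost.

**Proposition 3 (Zigzag Theorem)** *Let $g$ be a distinguishable type with $p$-dimensional kinds. Let $m=\lfloor N/(p+2)\rfloor\geq 3$ and $k=\lfloor m/2\rfloor$. For Lebesgue almost every design with $N$ sites:*

*(a) There is a world whose count is at least $m$, although two entities fit every information state containing it. Hence no parsimonious method is a solution.*

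*(b) There are counts $R_j\geq m+1-j$ such that*
$$(0,\;1,\;R_1,\;2,\;R_2,\;\dots,\;k,\;R_k)$$
*is demonic.*

By proposition 1, in the world of part (a) the large count eventually becomes the *only* Ockham answer. The efficient scientist must then posit a crowd or keep silent, though a pair would fit, and she cannot keep silent forever.

By part (b), nature can force $2k-1$ reversals on the single question whether there are at most $k$ entities. That is proportional to $N$, and no tame question about $N$ measurements allows more than $N$. So for fixed $p$, counting charges is within a constant factor of being as hard as a tame problem can be.

The failure carries over to noisy data. Suppose that the measurements are repeated $n$ times with independent standard Gaussian errors. Score each number $j$ of entities by $n$ times the squared distance from the sample mean to the set of $j$-entity sums, plus a penalty $j\pi_n$ with $\pi_n\to\infty$, as in the Bayesian information criterion. In the world of part (a), the score of two entities exceeds $2\pi_n$ by an amount bounded in probability, while each larger number scores at least $3\pi_n$. So the chance of selecting the true count tends to zero.

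## 0.8 Any Order Whatever

The zigzag is still a pattern, and one might look for a subtler law connecting the number of entities with their place in the efficient order. The main result says that there is none.

Experiments commonly involve *nuisance terms*: background signals of known shape and unknown size. If these span a subspace $Z\subseteq\mathbb R^N$, the usable data are the values of a linear map $L$ with kernel $Z$, and the signature becomes $Lx$. *Background knowledge* restricts the problem to a subset of its worlds.

**Proposition 4 (Universality Theorem)** *Let $g$ be a distinguishable type. Take any tame problem, with worlds $\Omega_0$, and number its answers by distinct natural numbers in any way. Let $f(v)$ be the number of the answer true in $v$. Then there are integers $K$ and $N_0$ and finitely many nuisance terms such that, for every $N\geq N_0$ and almost every design with $N$ sites, there is a topological embedding $e$ of $\Omega_0$ into the worlds of the counting problem with signature $Lx$ satisfying*
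$$\text{count of } e(v)=K+f(v)\qquad\text{for all } v\in\Omega_0 .$$
*Each world $e(v)$ has just one shortest explanation, up to the order of its terms.*

Thus, given the background knowledge $e(\Omega_0)$, counting entities *is* the original problem, with the same demonic sequences, Ockham answers and efficient methods. Since $K$ and the nuisance terms do not depend on $N$, adding sites does not help. Nor is the count an artifact of rival descriptions, since the exact data single out one smallest configuration.

The construction uses colliding pairs of charges as switches. A pair at zero separation is a dipole, which is not among the permitted entities. For each combination of dipoles, a nuisance term makes that combination look exactly like a crowd of ordinary entities. The crowds can be given any sizes in a certain range, and the range is chosen so that using two crowds never pays.

**Proposition 5 (No razor by number alone)** *Let $g$ be a distinguishable type and let $n_0,\dots,n_k$ be any list of natural numbers. For some $K$, some design and some nuisance terms, the sequence $(K+n_0,\dots,K+n_k)$ is demonic in the counting problem, with no background knowledge assumed. Furthermore, under suitable background knowledge:*

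*(a) If the $n_i$ are distinct, the efficient solutions are exactly the solutions whose answers are always the earliest count in this sequence compatible with the evidence.*

*(b) If the list is $0,1,0$, no method is a solution if its outputs depend only on which counts have been compatible with the evidence at each stage.*

Take a descending list in (a). Then Kelly's argument singles out the policy of positing as *many* entities as the evidence allows, with all the force it had for parsimony in the particle example. Part (b) shows that replacing parsimony by some other preference among numbers is no remedy.

The nuisance terms were tailored to the purpose. But a problem in everyday use is universal without them. In three-way factor analysis, a real array $(w_{ijk})$ is explained as a sum of hidden factors of the form $(a_ib_jc_k)$, and the least number of factors is the *rank* of the array.

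**Proposition 6 (Universality of factor counting)** *For every semialgebraic function $f:\mathbb R^n\to\{0,\dots,m\}$ there are an integer $K$ and an injective affine map $e$ from $\mathbb R^n$ into the real three-way arrays of some fixed size, such that $e(v)$ has rank $K+f(v)$ for all $v$.*

The proof adapts the reduction from matrix completion used by Y. Shitov (2016), whose ancestor is in (Håstad 1990), so as to fix the exact rank at every $v$.

## 0.9 How Much Cancellation to Tolerate

Return to the scientist with her two charges. What should have warned her? Her theory fit at every stage, and it had fewer entities than its rival. But the charges kept growing, and they had to cancel to more and more decimal places. Physicists call such explanations *fine-tuned* and distrust them, and it is disputed whether the distrust is anything more than taste (Hossenfelder 2021). For fine-tuning in the specific sense of large parameter values, it can be derived from the aim of convergence.

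The result does not require that effects add. A *hierarchy* is a sequence of theories, the $k$th given by a closed parameter set $\Theta_k\subseteq\mathbb R^{d_k}$ and a continuous prediction map $\phi_k:\Theta_k\to\mathbb R^N$. It is tame, or semialgebraic, if each set and map is. Its worlds are the vectors some theory predicts, and the *level* of $w$ is the least $k$ with $w\in\phi_k(\Theta_k)$. Counting problems are the case $\Theta_k=(\mathbb R\times T)^k$.

A *reading* is a pair $(y,\varepsilon)$ with $\|y-w\|<\varepsilon$, where $w$ is the true world. A *cap* is a positive function $B(\varepsilon)$. The *capped razor* answers with the least $k$ for which some $\theta\in\Theta_k$ satisfies
$$\|\phi_k(\theta)-y\|<\varepsilon\quad\text{and}\quad\|\theta\|_\infty\leq B(\varepsilon),$$
and says "?" if there is none. It *converges* if, in each world, it returns the true level on all readings with $\varepsilon$ sufficiently small.

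**Proposition 7 (Fine-Tuning Theorem)** *The following are equivalent.*

*(i) The capped razor converges in every tame hierarchy.*

*(ii) It converges in every counting problem with a polynomial signature on $[-1,1]$.*

*(iii) As $\varepsilon\to0$,*
$$B(\varepsilon)\to\infty\qquad\text{and}\qquad\frac{\log B(\varepsilon)}{\log(1/\varepsilon)}\to0 .$$

The semialgebraic hierarchies lie between (i) and (ii), so the same condition characterizes convergence in all of them. In words: you must eventually tolerate any fixed number of digits of cancellation, but the digits you tolerate must be a vanishing fraction of the digits you have measured.

The power laws behind this result have been studied for particular tensors (Hackbusch 2022, *Precision Complexity* 2026). The capped razor needs no knowledge of their exponents, since $B(\varepsilon)=\log(2+1/\varepsilon)$ serves for all tame hierarchies at once. With the Gaussian errors of section 0.7, the sample mean is almost surely within $\varepsilon_n=n^{-1/3}$ of the truth for all large $n$, so the capped razor then finds the true level almost surely in every world.

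## 0.10 Conclusion: What the Razor Was Assuming

The negative results have limits. They concern the exact count. In an unrestricted tame counting problem, the worlds where parsimony fails form a nowhere dense set. And the capped razor has been shown to converge, not to be efficient.

The first two limits suggest ways out. One could exclude the troublesome worlds in advance. But they are precisely the worlds in which the parsimonious answer stays wrong, so a defense of parsimony that excludes them assumes its conclusion. Or one could ask only how many entities it takes to approximate the truth arbitrarily well. Parsimony does answer that question in the limit. On the wire, however, its answer is "two", and there are three charges.

What remains is a division of labor. Efficiency favors the answers that are simple in Kelly's sense. Whether those are the answers with fewer entities depends on what the entities are like. A floor on their strengths secures the connection, under the conditions of proposition 2. Without one, even a familiar type of entity can give rise to any order at all, and a scientist who wants to keep counting must also watch how much her entities cancel.

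## 0.11 Bibliography

- Baker, A. (2003) "Quantitative Parsimony and Explanatory Power", *British Journal for the Philosophy of Science* 54: 245-259.
- Buczyński, J., Han, K., Mella, M. and Teitler, Z. (2018) "On the Locus of Points of High Rank", *European Journal of Mathematics* 4: 113-136.
- Chen, J. (1995) "Optimal Rate of Convergence for Finite Mixture Models", *Annals of Statistics* 23: 221-233.
- Comas, G. and Seiguer, M. (2011) "On the Rank of a Binary Form", *Foundations of Computational Mathematics* 11: 65-78.
- de Silva, V. and Lim, L.-H. (2008) "Tensor Rank and the Ill-Posedness of the Best Low-Rank Approximation Problem", *SIAM Journal on Matrix Analysis and Applications* 30: 1084-1127.
- Genin, K. and Kelly, K. (2019) "Theory Choice, Theory Change, and Inductive Truth-Conduciveness", *Studia Logica* 107: 949-989.
- Hackbusch, W. (2022) "Minimal Divergence for Border Rank-2 Tensor Approximation", *Linear and Multilinear Algebra* 70.
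- Håstad, J. (1990) "Tensor Rank is NP-Complete", *Journal of Algorithms* 11: 644-654.
- Hossenfelder, S. (2021) "Screams for Explanation: Finetuning and Naturalness in the Foundations of Physics", *Synthese* 198 (Suppl. 16): 3727-3745.
- Kelly, K. (2005) "Simplicity, Truth, and the Unending Game of Science", manuscript of December 12, Carnegie Mellon University.
- Kelly, K. (2007) "Ockham's Razor, Empirical Complexity, and Truth-Finding Efficiency", *Theoretical Computer Science* 383: 270-289.
- Kelly, K. and Mayo-Wilson, C. (2010) "Ockham Efficiency Theorem for Stochastic Empirical Methods", *Journal of Philosophical Logic* 39: 679-712.
- Lim, L.-H. and Comon, P. (2009) "Nonnegative Approximations of Nonnegative Tensors", *Journal of Chemometrics* 23: 432-441.
- Luo, W. and Schulte, O. (2006) "Mind Change Efficient Learning", *Information and Computation* 204: 989-1011.
- Mnëv, N. (1988) "The Universality Theorems on the Classification Problem of Configuration Varieties and Convex Polytopes Varieties", Lecture Notes in Mathematics 1346. Berlin: Springer, pp. 527-543.
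- Nolan, D. (1997) "Quantitative Parsimony", *British Journal for the Philosophy of Science* 48: 329-343.
- *Precision Complexity of Algebraic Computation: From Border Rank to Quantization and Dropout* (2026), arXiv:2612.21447.
- Schaefer, M. and Štefankovič, D. (2018) "The Complexity of Tensor Rank", *Theory of Computing Systems* 62: 1161-1174.
- Schulte, O. (2000) "Inferring Conservation Laws in Particle Physics: A Case Study in the Problem of Induction", *British Journal for the Philosophy of Science* 51: 771-806.
- Shitov, Y. (2016) "How Hard is the Tensor Rank?", arXiv:1611.01559.
- Sontag, E. (2002) "For Differential Equations with $r$ Parameters, $2r+1$ Experiments are Enough for Identification", *Journal of Nonlinear Science* 12: 553-583.
- van den Dries, L. (1986) "A Generalization of the Tarski-Seidenberg Theorem, and Some Nondefinability Results", *Bulletin of the American Mathematical Society* 15: 189-193.
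- van den Dries, L. (1998) *Tame Topology and O-minimal Structures*. Cambridge: Cambridge University Press.

## 0.12 Appendix: Proofs

The tame sets form a polynomially bounded o-minimal structure (van den Dries 1986). Three consequences are used. For the first two, see (van den Dries 1998, chapters 4 and 8).

- **Frontier.** If $F$ is tame and nonempty, then $\overline F\setminus F$ has smaller dimension than $F$.
- **Triangulation.** A tame set with a finite tame partition is homeomorphic to a union of open simplices of a finite simplicial complex, in such a way that each cell of the partition corresponds to a union of open simplices.
- **Growth.** If $\psi:(0,\infty)\to\mathbb R$ is tame, there is a $q$ such that $|\psi(s)|\leq s^q$ for all large $s$.

The first lemma makes precise Kelly's remark that demonic sequences reflect iterated limit points (cf. Genin and Kelly 2019). For a finite sequence of subsets of $\Omega$, define
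$$F_{()}=\Omega,\qquad F_{A*\sigma}=A\cap\overline{F_\sigma}.$$
This set is unaffected by immediate repetitions. In each term of the sequence it is monotone and distributes over finite unions.

**Lemma 1** *In a problem that has a solution, $\sigma$ is demonic in $E$ if and only if $E\cap F_\sigma\neq\emptyset$.*

**Proof.** Let $\sigma=(A_0,\dots,A_k)$ have no immediate repetitions. Write $F_i=F_{(A_i,\dots,A_k)}$ and $F_{k+1}=\Omega$.

Suppose $w_0\in E\cap F_0$. Nature presents shrinking neighborhoods of $w_0$ inside $E$ until the solution says $A_0$. The current state meets $F_1$, so she can choose $w_1\in F_1$ in that state and continue with neighborhoods of $w_1$. Proceeding in this way and staying with $w_k$ forever, she presents a stream for $w_k$ on which $\sigma$ is produced.

Suppose instead that $E\cap F_0=\emptyset$. Modify a solution by keeping a counter $i$, initially $0$. When the solution says $A_i$, let the answer through and increase the counter if the current state misses $F_{i+1}$. Otherwise say "?". Let all other answers through. The current state always misses $F_i$. The counter never reaches $k+1$, so $\sigma$ is never produced. On a stream for $w$, let $i$ be the counter's final value. If $w\in A_i$, then $w\notin\overline{F_{i+1}}$, because $w\notin F_i$. The stream would then eventually miss $F_{i+1}$ and the counter would increase again. So the true answer is not $A_i$, and it is eventually always let through. Hence the modified method is a solution. $\dashv$

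Kelly's equivalence follows. If an efficient solution says $A$ in $E$, nature can go on to force any $\sigma$ demonic in $E$, so $A*\sigma$ is demonic in $E$. Conversely, a sequence demonic in a state is demonic in every larger state. So by backward induction, Ockham answers given in successive states form a sequence demonic in the first.

Say that a design is *$m$-independent* if, for any $m$ or fewer distinct kinds $t_j\in T$, the vectors $x(t_j)$ and $x'(t_j)$ are all linearly independent. The next lemma is a dimension count of the sort used by E. Sontag (2002).

**Lemma 2** *For a distinguishable type, almost every design with $N\geq m(p+2)$ sites is $m$-independent.*

**Proof.** Let $M$ be the analytic manifold of tuples $\theta$ consisting of distinct $t_1,\dots,t_m\in O$ and a unit vector $(a,b)\in\mathbb R^{2m}$. Its dimension is $m(p+2)-1$. Put
$$G(\theta,u)=\sum_j \big(a_jg(t_j,u)+b_jg'(t_j,u)\big).$$
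For each $\theta$, this function of $u$ is analytic and not identically zero, so its zeros form a null set.

It suffices to show that, for every connected analytic submanifold $Y\subseteq M$ of dimension $d$, the set
$$\{(u_0,\dots,u_d):\text{ some }\theta\in Y\text{ has }G(\theta,u_i)=0\text{ for all }i\}$$
is null. The set is $\sigma$-compact, hence measurable. Fix a point of $Y$. For almost every $u_0$, the function $G(\cdot,u_0)$ is nonzero at that point, which settles the case $d=0$.

If $d>0$, then for such $u_0$ the function $G(\cdot,u_0)$ vanishes to finite order at each of its zeros in $Y$. In a chart, each zero therefore lies in a set where some partial derivative, possibly of order zero, vanishes and has nonzero gradient. So the zeros are covered by countably many connected analytic submanifolds of dimension $d-1$. Apply the induction hypothesis to each, and then Fubini's theorem. $\dashv$

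**Proof of proposition 1.** A tame problem has a solution. By triangulation, each answer is a countable union of closed sets. Enumerate all these sets, and give the answer containing the first one that meets the current state. So lemma 1 applies.

If $\sigma$ begins with an answer other than $A$, then $F_{A*\sigma}\subseteq\overline{F_\sigma}\setminus F_\sigma$. By the frontier property, a demonic sequence without immediate repetitions has at most $N+1$ terms. So there are only finitely many such sequences.

Let $w\in A$. Choose a neighborhood of $w$ that misses each of the finitely many sets $\overline{F_\sigma}$ not containing $w$, and let $E\ni w$ lie within it. If $\sigma$ is demonic in $E$, then $w\in\overline{F_\sigma}$, so $w\in F_{A*\sigma}$. Hence $A$ is Ockham in $E$.

In any state there is at most one Ockham answer, since a longest demonic sequence without immediate repetitions must begin with it. The method that gives the Ockham answer when there is one, and "?" otherwise, is therefore a solution, and it is efficient. $\dashv$

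**Proof of proposition 2.** Let $\ell$ be the given linear combination. By compactness, $\ell(x(t))$ is bounded above and bounded away from zero. Suppose that worlds $w_n$ with explanations by $j$ entities converge to $w$. The terms $a_i\ell(x(t_i))$ of these explanations are bounded below and have bounded sum $\ell(w_n)$, so the strengths are bounded. Passing to a subsequence gives an explanation of $w$ by $j$ entities. Since zero strengths are allowed, the set of worlds with count at most $j$ is closed.

Thus each world has a neighborhood containing no smaller count, and answering with the least compatible count is a solution. By lemma 1, no demonic sequence descends. Suppose $A$ is Ockham in $E$ and $j$ is the least count in $E$. Then $(A,j)$ is demonic in $E$, so $A\le j$ and $A$ is compatible with $E$. Hence $A=j$.

For the second part, let $w$ have count $j<k$. Fix a shortest explanation and a kind $t$ not used in it. For $\eta>0$, the world $w+\eta x(t)$ has an explanation with $j+1$ entities. Suppose it had another with at most $j$. The two involve at most $2j+1\le 2k-1$ kinds, so they assign the same total strength to each kind. Deleting the entities of kind $t$ from the shorter one would explain $w$ with fewer than $j$ entities, which is impossible.

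So each world of count $j<k$ is a limit of worlds of count $j+1$. By lemma 1, the demonic sequences in $E$ are exactly the ascending sequences of counts between the least count in $E$ and $k$. So that least count is the unique Ockham answer. $\dashv$

**Proof of proposition 3.** By lemma 2, assume the design is $m$-independent. For $1\le j\leq k$, let $P_j$ consist of the sums $\sum_{i\leq j}a_ix(t_i)$ with nonzero strengths and distinct kinds interior to $T$. Let $D_j$ consist of such sums plus a term $b\,x'(t_1)$ with $b\neq0$. These vectors are worlds, because the worlds form a linear subspace of $\mathbb R^N$, which is closed.

Every member of $P_j$ has count $j$, since a shorter explanation would give a nontrivial relation among at most $2j-1\leq m$ kinds. Every member of $D_j$ has count at least $m+1-j$, since an explanation with at most $m-j$ entities would give a relation among at most $m$ kinds in which $x'(t_1)$ has a nonzero coefficient.

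Write $t+h$ for the result of adding $h$ to the first coordinate of $t$. Then
$$a_1x(t_1)+b\,x'(t_1)=\lim_{h\to0}\Big[\Big(a_1-\frac bh\Big)x(t_1)+\frac bh\,x(t_1+h)\Big].$$
So any member of $D_1$ witnesses (a). The same identity gives $D_j\subseteq\overline{P_{j+1}}$ for $j<k$. Letting $b\to0$ gives $P_j\subseteq\overline{D_j}$, and clearly $0\in\overline{P_1}$. Therefore
$$F_{(\{0\},P_1,D_1,\dots,P_k,D_k)}=\{0\}.$$
Each $P_j$ lies in the answer $j$, and each $D_j$ lies in the finite union of the answers $R\geq m+1-j$. By monotonicity and distributivity, $F_{(0,1,R_1,\dots,k,R_k)}$ is nonempty for some choice of the $R_j$. Apply lemma 1. $\dashv$

**Proof of proposition 4.** Triangulate the given problem and use barycentric coordinates. Then $\Omega_0$ becomes a subset of a cube $[0,1]^n$, and $f(h)$ depends only on the support $S=\{i:h_i>0\}$. Write $f(S)$ for its value, and put $f(S)=0$ for subsets of $\{1,\dots,n\}$ that do not occur as supports. It suffices to embed the whole cube.

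Let $f^*=\max f$, and set
$$K=4n+f^*+1,\qquad m_S=K+f(S)-2|S|.$$
Each $m_S$ lies between $K-2n$ and $K+f^*$. So each is positive, and *the sum of any two exceeds every one of them*.

Choose interior kinds $t_0,\dots,t_n$ and $\delta>0$ such that the segments from $t_i-\delta$ to $t_i+\delta$, in the first coordinate direction, are disjoint and lie in $T$. For each $S$, choose a set $T_S$ of $m_S$ kinds, so that these sets are disjoint from one another and from the segments. Define
$$y_S=x'(t_0)+\sum_{i\in\{1,\dots,n\}\setminus S}x'(t_i),\qquad z_S=y_S-\sum_{t\in T_S}x(t).$$
The $z_S$ are the nuisance terms. They are the values at the design sites of $2^n$ fixed functions of $u$. Let $L$ be a linear map whose kernel is their span. Put
$$m=3n+1+K+f^*+\sum_Sm_S,\qquad N_0=m(p+2).$$
By lemma 2, assume the design is $m$-independent.

For $1\le i\le n$ and $0<s\leq1$, let
$$d_i(s)=\frac{x(t_i+s\delta)-x(t_i-s\delta)}{2s\delta},\qquad d_i(0)=x'(t_i).$$
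Each $d_i$ is continuous on $[0,1]$. Define
$$e(h)=L\Big(x'(t_0)+\sum_{i=1}^n d_i(h_i)\Big).$$
If $h$ has support $S$, the vector in parentheses is $y_S+\sum_{i\in S}d_i(h_i)$. Since $Lz_S=0$,
$$e(h)=L\Big(\sum_{t\in T_S}x(t)+\sum_{i\in S}d_i(h_i)\Big).\tag{1}$$
This is an explanation with $m_S+2|S|=K+f(S)$ entities.

Now take any explanation $e(h)=\sum_j a_jLx(s_j)$ with at most that many entities. For some real numbers $c_{S'}$,
$$\sum_ja_jx(s_j)=\Big(y_S-\sum_{S'}c_{S'}y_{S'}\Big)+\sum_{S'}c_{S'}\sum_{t\in T_{S'}}x(t)+\sum_{i\in S}d_i(h_i).$$
At most $m$ kinds occur in this equation, so the coefficients of each $x(t)$ and each $x'(t)$ agree on its two sides.

Comparing the coefficients of the $x(t)$ shows that the explanation uses at least
$$2|S|+\sum_{S':\,c_{S'}\neq0}m_{S'}$$
entities. By the italicized property, at most one $c_{S'}$ is nonzero. Comparing the coefficients of $x'(t_0)$ gives $\sum c_{S'}=1$, so exactly one is nonzero and it equals $1$. Comparing the coefficients of the other $x'(t_i)$ shows that its index is $S$. Hence the explanation is (1).

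So the count is $K+f(S)$ and the shortest explanation is unique. That explanation determines $h$, so $e$ is injective. A continuous injection of the compact cube is an embedding. $\dashv$

**Proof of proposition 5.** Apply proposition 4 to $\Omega_0=[0,1]^k$, with $f(h)=n_j$ when $h$ has exactly $j$ nonzero coordinates. Let $C_j$ be the set of such $h$. Then $\overline{C_j}=C_0\cup\dots\cup C_j$. In particular, $e(C_j)\subseteq\overline{e(C_{j+1})}$ for $j<k$. By monotonicity and lemma 1, the stated sequence is demonic in the unrestricted counting problem.

Now take $e(\Omega_0)$ as background knowledge. In case (a), the answers are the sets $e(C_j)$. By lemma 1, the demonic sequences in $E$ are those whose indices ascend, starting no lower than the least index compatible with $E$. So that index gives the unique Ockham answer.

In case (b), the worlds $e(0,0)$ and $e(1,0)$ have counts $K$ and $K+1$. Every neighborhood of either is compatible with exactly these two counts. A method of the stated sort gives the same outputs in both worlds, so it fails in one. $\dashv$

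**Proof of proposition 6.** *Step 1.* For each semialgebraic $A\subseteq\mathbb R^n$, there is a matrix whose entries are constants, coordinates of $v$, or blanks, and whose least rank over all ways of filling the blanks is $3$ if $v\in A$ and $4$ otherwise.

To construct it, write $A=\{v:\exists y\ P(v,y)=0\}$ for a real polynomial $P$. This is possible because $Q>0$ is equivalent to $\exists z\,(Qz^2=1)$, and unions and intersections of zero sets are given by products and sums of squares. Compute $P$ by a circuit whose nodes are constants (including $0$ and $1$), all the coordinates of $v$ and $y$, and gates $z=a+b$ or $z=ab$. Let $o$ be the output node. The matrix is
$$\begin{pmatrix}I_3&V\\ W&C\end{pmatrix},$$
whose rank, once the blanks are filled, is $3+\operatorname{rank}(C-WV)$.

For each ordered pair $(a,b)$ of nodes, $W$ has a row $r_{ab}=(\square,\square,1)$. The columns of $V$ are listed below. The entry of $C$ is $0$ where a listed row meets the column, and is blank everywhere else.

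| Column of $V$ | Rows with a zero in $C$ |
|---|---|
| $(-1,0,\square)^\top$ for each node $a$ | $r_{ab}$, for all $b$ |
| $(0,-1,\square)^\top$ for each node $b$ | $r_{ab}$, for all $a$ |
| $(1,-1,0)^\top$ | $r_{aa}$, for all $a$ |
| $(-1,-1,\square)^\top$ for each gate $z=a+b$ | $r_{ab}$ and $r_{z0}$ |
| $(\square,-1,0)^\top$ for each gate $z=ab$ | $r_{1b}$ and $r_{az}$ |
| $(1,0,0)^\top$ | $r_{o0}$ |

In the first line, when $a$ is a constant or a coordinate of $v$, replace the blank by its value.

The rank can be made $3$ exactly when the blanks of $W$ and $V$ can be filled so that each listed row is orthogonal to its column. The first three lines say that there is an assignment of values to nodes, correct on constants and on $v$, with $r_{ab}=(a,b,1)$. The next two say that the gates are computed correctly. The last says that $P(v,y)=0$. So rank $3$ is attainable exactly when $v\in A$. For any $v$, all conditions but the last can be met, leaving at most one nonzero entry in $C-WV$. So rank at most $4$ is always attainable.

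*Step 2.* Assume $m\ge1$. Place the matrices for the sets $\{f\leq j\}$, $0\leq j<m$, along a diagonal, with zeros elsewhere. The least rank of the result is $3m+f(v)$.

*Step 3.* Let $M(v)$ be this matrix with its $s$ blanks set to zero, and let $H_1,\dots,H_s$ be the matrix units at the blank positions. Let $e(v)$ be the array with slices $M(v),H_1,\dots,H_s$. The map $e$ is affine and injective.

The rank of an array is the least number of rank-one matrices whose span contains all its slices. So the rank of $e(v)$ is at most $s+3m+f(v)$. Conversely, suppose that $R$ rank-one matrices suffice. The $H_i$ are independent and lie in their span, so by the exchange lemma $s$ of them can be replaced by the $H_i$ without changing the span. Then some $M(v)+\sum c_iH_i$ has rank at most $R-s$, whence $R\geq s+3m+f(v)$. Take $K=s+3m$. $\dashv$

**Proof of proposition 7.** That (i) implies (ii) is immediate.

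Assume (iii), and let $w$ have level $r$ in a tame hierarchy. Since $B(\varepsilon)\to\infty$, an exact parameter for $w$ at level $r$ eventually meets the cap, and it fits every reading. Let $\delta(s)$ be the minimum of $1$ and the distance from $w$ to
$$\bigcup_{k<r}\phi_k\big(\{\theta\in\Theta_k:\|\theta\|_\infty\leq s\}\big).$$
This set is compact and omits $w$, so $\delta(s)>0$. The function $1/\delta$ is tame, so for some $q$, $\delta(s)\geq s^{-q}$ for all large $s$. By (iii), for all small $\varepsilon$,
$$\delta(B(\varepsilon))\geq B(\varepsilon)^{-q}>2\varepsilon .$$
A prediction within $\varepsilon$ of a reading is within $2\varepsilon$ of $w$. So no lower level fits under the cap, and the razor returns $r$. This proves (i).

Finally, assume (ii). Suppose $B(\varepsilon_n)\leq b$ along some sequence $\varepsilon_n\to0$. Take the constant signature $x(t)=1$ and $w=y=b+1$. The count is $1$, but no single entity under the cap fits once $\varepsilon_n<1$. This contradicts (ii), so $B(\varepsilon)\to\infty$.

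Suppose next that $\log B(\varepsilon)/\log(1/\varepsilon)$ does not tend to zero. Then for some integer $q\geq1$ and some sequence $\varepsilon_n\to0$ in $(0,1)$,
$$B(\varepsilon_n)\geq\varepsilon_n^{-1/(2q)}.$$
Take $x(t)=(1,t,t^{2q+1})$ and $w=y=(0,1,0)$. The signatures span $\mathbb R^3$, so the count is at most $3$. Two entities would need opposite nonzero strengths and distinct kinds, making the third coordinate nonzero. So the count is $3$. But let $h=\varepsilon_n^{1/(2q)}/2$. Entities of strengths $\pm1/(2h)$ and kinds $\pm h$ meet the cap and predict $(0,1,h^{2q})$, which is within $\varepsilon_n$ of $y$. So the razor returns at most $2$ at every $\varepsilon_n$, contradicting (ii). Hence (iii) holds. $\dashv$
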